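# THE PRICE OF CHOOSING A WINDOW FOR DENSITY ESTIMATION AT A POINT, AND A CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

We compare estimators of a $k$-dimensional density at a point with the best nonnegative, radially nonincreasing kernel for that density. The spherical means of the density about the point are assumed monotone. One rule for choosing a spherical window minimizes the worst ratio of risks, up to multiplicative and additive constants. It does so for every sample size and over every class that is stable under flattening near the point and whose spherical means are suitably bounded above and below. We then treat all rotation invariant convex cone restrictions on the Hessian that are implied by concavity. The ratio can be kept bounded if and only if the Riesz characteristic of the cone is at most $2+k/2$. Otherwise we find its exact logarithmic growth for bounded densities. In particular, for bounded densities that are superharmonic in a ball about the point, the minimax ratio is bounded when $k\le4$ and is asymptotic to $\{(k-4)/(k-2)\}\log n$ when $k\ge5$.

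*AMS subject classifications.* 62G07, 62C20, 31B05.

*Key words and phrases.* Multivariate density estimation, window selection, price of adaptation, shape restriction, superharmonic function.

**1. Introduction.** The best window for estimating a density $f$ at a point depends on $f$. Woodroofe (1970) in one dimension, and Krieger and Pickands (1981) in $k$ dimensions, studied two-stage estimators that asymptotically imitate this window. Such results concern one fixed smooth density, whose Laplacian at the point is not zero. They are not uniform in $f$; see Brown, Low and Zhao (1997).

Uniformity generally costs a logarithmic factor, as Lepski (1990) and Brown and Low (1996) showed. Rules that match the ideal window up to such a factor were given by Lepski, Mammen and Spokoiny (1997) and, with sharp constants, by Lepski and Spokoiny (1997). For densities see Butucea (2001), Gach, Nickl and Spokoiny (2013), and Bertin and Klutchnikoff (2026). Cai and Low (2005) described the cost of adapting between given convex classes, using estimators built for those classes. The logarithm disappears for convex regression functions of one variable (Cai and Low, 2015). There, as under self-similarity (Giné and Nickl, 2010), the bias can be bounded from the data.

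We ask for which classes the ideal window of Krieger and Pickands can be matched uniformly, and what must be paid when it cannot. Section 2 defines a selection rule. Section 3 shows that this one rule pays the least possible price, up to constants, on all stable classes with monotone spherical means bounded above and below. Section 4 evaluates the price under restrictions on the Hessian. A nonpositive Laplacian removes the logarithm precisely in dimensions one to four. In dimensions three and four this happens even though the bias cannot be bounded from the data.

**2. Discussion of the results.** Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^k$, and take the point to be $0$. Windows lie in an open ball $B$ centered at $0$, whose volume is $1$ after a change of scale. Put $V_l=C_k|X_l|^k$, where $C_k$ is the volume of the unit ball.

The density $g(v)$ of $V_l$, $0<v<1$, is the mean of $f$ over the sphere enclosing volume $v$. We call $g$ the *profile* of $f$. Throughout, **$g$ is monotone and $\theta=g(0+)$ is positive and finite.** We estimate $\theta$, which is $f(0)$ when $f$ is continuous at $0$.

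Let $M(v)=\#\{l:V_l\le v\}$. The estimator $M(v)/(nv)$ has mean $\bar g(v)=v^{-1}\int_0^vg$. Its absolute bias $b(v)=|\theta-\bar g(v)|$ is nondecreasing.

Following Krieger and Pickands, we represent a nonnegative, radially nonincreasing kernel on $B$ as a mixture of spherical windows with a random volume $T\in(0,1]$. Its absolute bias is $Eb(T)$. Its squared $L^2$ norm is $E(T\vee T')^{-1}$, where $T'$ is an independent copy of $T$. The *ideal risk* is
$$R=R_n(f)=\inf_T\Big[\{Eb(T)\}^2+\frac\theta n\,E\frac1{T\vee T'}\Big]. \tag{2.1}$$
Both the width and the shape of the kernel are thus chosen with knowledge of $f$. Note that $R\ge\theta/n$. Lemma A.2 compares (2.1) with the exact mean squared error.

The *price* of an estimator $\tilde\theta$ on a class $\mathcal F$, and the price of the class, are
$$P_n(\tilde\theta,\mathcal F)=\sup_{f\in\mathcal F}\frac{E(\tilde\theta-\theta)^2}{R_n(f)},\qquad P_n(\mathcal F)=\inf_{\tilde\theta}P_n(\tilde\theta,\mathcal F).$$
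The infimum is over all estimators, including those designed for $\mathcal F$.

*The rule.* Fix $0<\eta\le1/4$ and put
$$\rho=1-\eta,\quad h=-\log\rho,\quad\tau=5/\eta,\quad v_j=\rho^j,\quad M_j=M(v_j),\quad N_j=M_{j+1}-\rho M_j .$$
Let $Z_j=N_j/(\rho\eta M_j)^{1/2}$ if $N_j>0$, let $Z_j=|N_j|/M_j^{1/2}$ if $N_j<0$, and let $Z_j=0$ otherwise. Almost surely $Z_j=0$ for all large $j$. Let $J$ be the smallest $j\ge0$ that minimizes
$$\sum_{i\ge j}(Z_i-\tau)_+^2+2(1+2\eta)\log(1/v_j), \tag{2.2}$$
and set $\hat\theta=M_J/(nv_J)$.

The sum in (2.2) measures the lack of fit of a constant inside the window. The penalty is a fixed charge per scale, as in Akaike's criterion or the pruning of one branch of a dyadic tree (Donoho, 1997). Evidence from different scales is therefore pooled.

*Stable classes.* For $K>1$, let $\mathcal M_K$ consist of the densities with a monotone profile satisfying
$$\sup g\le K\inf g,\qquad \sup g\le1/2.$$
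The second condition ensures that $B$ carries at most half of the mass. For such a profile let $f[g]$ be the density that equals $g(C_k|x|^k)$ on $B$, is constant on $\{1\le C_k|x|^k\le2\}$, and vanishes elsewhere.

For $0<V<1$ and $0\le t\le1$ define the flattened profile
$$g_{V,t}(v)=g(V)+t\{g(v)-g(V)\}\quad(v<V),\qquad g_{V,t}(v)=g(v)\quad(v\ge V).$$
A class $\mathcal F\subset\mathcal M_K$ is *stable* if it contains every $f[g_{V,t}]$ whenever it contains a density with profile $g$. Any bound $|g(v)-\theta|\le w(v)$ defines a stable subclass of $\mathcal M_K$. So does each restriction on the Hessian considered below. Arbitrary unions and intersections of stable classes are stable. Theorem 3.5 gives a formula for the order of $1+P_n(\mathcal F)$ and shows that $\hat\theta$ attains it.

*Restrictions on the Hessian.* Let $\Gamma$ be a closed convex cone of symmetric $k\times k$ matrices. Suppose that it is invariant under orthogonal conjugation, contains the nonnegative definite matrices, and is not the whole space. Call $f$ *$\Gamma$-concave* if
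$$-\int f\,\nabla^2\zeta\in\Gamma$$
for every smooth $\zeta\ge0$ with compact support in $B$. Call $f$ *$\Gamma$-convex* if $-f$ is $\Gamma$-concave. No smoothness of $f$ is assumed.

The *Riesz characteristic* of $\Gamma$ (Harvey and Lawson, 2018) is
$$p=\max\{t:I-t\,ee^\top\in\Gamma\}\in[1,k],\qquad|e|=1.$$
Concavity has $p=1$, and superharmonicity has $p=k$. For $k\ge2$, the cone of matrices whose Hilbert–Schmidt norm is at most their trace has $p=k/2$.

Theorem 4.4 shows that the price is bounded if and only if $p\le2+k/2$. The reason is as follows. The logarithm is caused by narrow peaks that are hard to detect. When $p>2$, a $\Gamma$-concave peak carries a tail that decays no faster than $|x|^{2-p}$. This tail reveals the peak unless it is square integrable at infinity, that is, unless $2(p-2)>k$.

**3. Main results.** In Lemmas 3.1–3.4 we assume only that $g$ is monotone and $g\le K\theta$. In these lemmas we take $K=1$ when $g$ is nonincreasing. The letters $c,C$ denote positive constants that depend only on $\eta$ and $K$. Write
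$$\bar g_j=\bar g(v_j),\qquad b_j=b(v_j),\qquad\lambda_j=n\theta v_j,\qquad\xi_j=M_j/(nv_j)-\bar g_j.$$
Then $|\hat\theta-\theta|\le b_J+|\xi_J|$.

Let $q=\lceil2/\eta\rceil$ and, for $j\ge1$, put $\tilde\xi_j=\xi_j1\{M_{j-1}\ge2q+1\}$. If $J=j\ge1$, comparison with $j-1$ in (2.2) gives $Z_{j-1}>\tau$. Since $Z_{j-1}^2\le M_{j-1}$ and $\tau^2\ge2q+1$, it follows that $\xi_J=\tilde\xi_J$.

LEMMA 3.1. *We have*
$$\|\tilde\xi_j\|_{2q}^2\le C\theta/(nv_j),\qquad\big\|\sup\nolimits_j|\tilde\xi_j|\big\|_{2q}\le C\theta .$$
*If $R>\eta\theta^2/4$, then $E(\hat\theta-\theta)^2\le CR$.*

PROOF. If $\lambda_j\ge1$, Rosenthal's inequality gives $E\xi_j^{2q}\le C\theta^{2q}\lambda_j^{-q}$.

If $\lambda_j<1$, then $|\tilde\xi_j|\le C\theta M_{j-1}/\lambda_j$. For integers $M\ge2q+1$ we have $M^{2q}\le CM(M-1)\cdots(M-2q)$. The corresponding factorial moment of $M_{j-1}$ is at most $(K\lambda_j/\rho)^{2q+1}$. Hence $E\tilde\xi_j^{2q}\le C\theta^{2q}\lambda_j$.

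These bounds give the first assertion, and summing them over $j$ gives the second. The last follows because $b_J\le K\theta$ and $E\xi_0^2\le K\theta/n\le KR$. ∎

For the next three lemmas suppose that $R\le\eta\theta^2/4$. Define $m\ge1$ by
$$\rho^2\theta/(nR)<v_m\le\rho\theta/(nR). \tag{3.1}$$
If $x=P(T>v_m)$, the bracket in (2.1) is at least $x^2b_m^2+(1-x)^2\theta/(nv_m)$. Minimizing over $x$ gives $R^{-1}\le b_m^{-2}+nv_m/\theta$. Therefore
$$b_m^2\le R/\eta\le\theta^2/4. \tag{3.2}$$

Put $d_j=b_j-b_{j+1}=|\bar g_{j+1}-\bar g_j|$ and $s_j=d_j\{n\rho v_j/(\eta\theta)\}^{1/2}$. By (3.1) and (3.2),
$$d_j\le CR^{1/2}s_j\,\rho^{(m-j)/2}\quad(j\ge0),\qquad s_j\le C\rho^{(j-m)/2}\quad(j\ge m). \tag{3.3}$$

Let $G$ be the event that $M_m\le2\lambda_m$ and that $M_j\le(1+\eta)K\lambda_j$ for all $j\le m$. We have $EM_m\le3\lambda_m/2$, $EM_j\le K\lambda_j$ and $\lambda_m\ge\rho^2\theta^2/R$. Chernoff's bound therefore gives
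$$P(G^c)\le C\exp(-c\theta^2/R). \tag{3.4}$$

LEMMA 3.2. $E\xi_J^2\le CR$.

PROOF. Given $M_0,\dots,M_i$, the count $M_{i+1}$ is binomial with parameters $M_i$ and $\pi_i=\rho\bar g_{i+1}/\bar g_i$. If $i\ge m$ and $M_m\le2\lambda_m$, then by (3.1) and (3.2)
$$|\pi_i-\rho|\Big(\frac{M_i}{\rho\eta}\Big)^{1/2}\le\frac{2\rho(R/\eta)^{1/2}}\theta\Big(\frac{2\theta^2}{\rho\eta R}\Big)^{1/2}\le\frac3\eta .$$

We use two bounds of Hoeffding (1963) for a binomial variable $W$ with parameters $M$ and $\pi$:
$$P(W-M\pi\le-y)\le e^{-2y^2/M},\qquad P(W-M\pi\ge y)\le e^{-y^2/\{2M\pi(1-\pi)\}}.$$
The second requires $\pi\ge1/2$. By stochastic monotonicity we may apply it with $\pi=\pi_i\vee\rho$, for which $\pi(1-\pi)\le\rho\eta$. So the conditional probability that $Z_i>3/\eta+x$ is at most $2e^{-x^2/2}$. The conditional mean of $\exp\{(Z_i-\tau)_+^2/2\}$ is then at most
$$1+2\int_0^\inf x\,e^{x^2/2-(x+2/\eta)^2/2}\,dx\le1+\eta^2/2\le e^{\eta h},$$
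the integral being over all $x>0$.

If $J=j>m$, then $\sum_{m\le i<j}(Z_i-\tau)_+^2\ge2(1+2\eta)h(j-m)$. Successive conditioning and Markov's inequality give
$$P(J=j,\,G)\le\rho^{(1+\eta)(j-m)}.$$
By Hölder's inequality and Lemma 3.1,
$$E\xi_J^2\le\sum_{j\le m}\frac{K\theta}{nv_j}+C\theta^2P(G^c)^{1/2}+C\sum_{j>m}\frac\theta{nv_j}\,\rho^{(1+\eta)(1-1/q)(j-m)}.$$
Since $(1+\eta)(1-1/q)>1$, each term is at most $CR$ by (3.1) and (3.4). ∎

We turn to the bias. Let $\gamma=\rho(1+\eta)^{-1/2}$ if $g$ is nonincreasing. Otherwise let $\gamma$ be this number multiplied by $(\rho\eta/K)^{1/2}$. Put
$$L=\frac\tau{\eta\gamma},\qquad D_0=\frac{2(1+2\eta)}{(\rho\gamma)^2},\qquad t_i=s_i1\{s_i\ge L\}.$$

The functions $Y_i(v)=1\{v\le v_{i+1}\}-\rho1\{v\le v_i\}$ are orthogonal in $L^2(0,1)$. They have integral zero and $\|Y_i\|^2=\rho\eta v_i$. With $e_i=Y_i/\|Y_i\|$,
$$N_i=\sum_lY_i(V_l),\qquad(n/\theta)^{1/2}\langle g,e_i\rangle=\pm s_i. \tag{3.5}$$
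Here and below the sign is $+$ if $g$ is nonincreasing and $-$ otherwise.

LEMMA 3.3. *Let $j<j'\le m$ and $S^2=\sum_{j\le i<j'}t_i^2$. If $S^2>D_0h(j'-j)$, then*
$$P(J=j,\,G)\le e^{-cS^2}.$$

PROOF. All sums over $i$ are over $j\le i<j'$ with $s_i\ge L$. Consider
$$\psi=\pm\sum_i\frac{s_iY_i}{(\rho\eta\lambda_i)^{1/2}}=\pm\sum_i\frac{d_iY_i}{\eta\theta}.$$
Since $\sum d_i\le K\theta$, we have $|\psi|\le K/\eta$. By (3.5) and orthogonality, $nE\psi(V_1)=S^2$ and $nE\psi(V_1)^2\le KS^2$. Bernstein's inequality shows that $\sum_l\psi(V_l)\ge\rho S^2$, except with probability at most $e^{-cS^2}$.

On $G$ we have $\pm N_i/(\rho\eta\lambda_i)^{1/2}\le\rho Z_i/\gamma$. So on $G$, outside the exceptional event, $\sum s_iZ_i\ge\gamma S^2$. Also $\tau\sum s_i\le\tau S^2/L=\eta\gamma S^2$. The Cauchy–Schwarz inequality yields
$$\sum_i(Z_i-\tau)_+^2\ge(\rho\gamma)^2S^2>2(1+2\eta)h(j'-j).$$
Thus (2.2) is smaller at $j'$ than at $j$. ∎

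Call an index $j\le m$ *quiet* if
$$\sum_{j\le i<j'}t_i^2\le D_0h(j'-j)\qquad\text{for all }j<j'\le m. \tag{3.6}$$
In particular $m$ is quiet. Let $A$ be the largest value of $b_j$ over the quiet indices. It is not random.

LEMMA 3.4. $\|\hat\theta-\theta\|_2\le A+CR^{1/2}$.

PROOF. Let $j<m$ be an index that is not quiet. Choose $j'\in[j,m]$ to maximize $\sum_{j\le i<j'}(t_i^2-D_0h)$. The maximum is positive, so Lemma 3.3 applies; denote its $S$ by $S_j$. By maximality $j'$ is quiet. Since $s_i\le L+S_j$ for $j\le i<j'$, (3.3) gives
$$b_j\le A+CR^{1/2}+CR^{1/2}S_j\,\rho^{(m-j')/2}.$$

Every other index has $b_j\le A$. Summing over the indices $j<m$ that are not quiet, we obtain
$$E\{(b_J-A-CR^{1/2})_+^2;\,G\}\le CR\sum_jS_j^2e^{-cS_j^2}\rho^{m-j'}.$$
Because $S_j^2>D_0h(j'-j)$, the $j$th term is at most $Ce^{-c(m-j)}$. The sum is therefore bounded.

Finally, $E(b_J^2;G^c)\le K^2\theta^2P(G^c)\le CR$. Lemma 3.2 completes the proof. ∎

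We can now describe the price without reference to the grid. For a constant $D\ge1$ put
$$Q_n(f)=\sup\Big\{\frac{\{\theta-g(V)\}^2}R:\ 0<V<1,\ \ \frac n\theta\int_0^V\{g-g(V)\}^2\le D\Big(1+\log_+\frac{nRV}\theta\Big)\Big\}. \tag{3.7}$$

THEOREM 3.5. *There are constants $D$ and $C$, depending only on $\eta$ and $K$, such that the following hold for all $k$ and $n$.*

(i) *For every $f\in\mathcal M_K$,*
$$E(\hat\theta-\theta)^2\le C\{1+Q_n(f)\}R_n(f).$$

(ii) *For every stable class $\mathcal F\subset\mathcal M_K$,*
$$\sup_{f\in\mathcal F}Q_n(f)\le CP_n(\mathcal F).$$

*Consequently, for every such class, the quantities*
$$1+P_n(\mathcal F),\qquad1+P_n(\hat\theta,\mathcal F),\qquad1+\sup\nolimits_{\mathcal F}Q_n$$
*agree up to factors depending only on $\eta$ and $K$.*

PROOF. (i) By Lemmas 3.1 and 3.4 and by (3.2), we may suppose that $R\le\eta\theta^2/4$ and that $A=b_j$ for a quiet $j<m$. Take $V=v_{j+1}$. By (3.6), $s_j\le C$, and so
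$$|\theta-g(V)|\ge b_{j+1}\ge A-CR^{1/2}.$$
It remains to show that $V$ satisfies the constraint in (3.7).

The mean of $g$ over $(v_{j+1},v_j]$ is
$$\bar g_{j+1}+(\bar g_j-\bar g_{j+1})/\eta. \tag{3.8}$$
If $v_{i+1}<v\le v_i$ and $i>j$, then $g(v)$ and $g(V)$ both lie between (3.8) and $\bar g_{i+1}$. Hence $|g(v)-g(V)|\le(d_j+\dots+d_i)/\eta$. By Young's convolution inequality, (3.3) and (3.6),
$$\frac n\theta\int_0^V\{g-g(V)\}^2\le C\sum_{i>j}\Big(\sum_{l=j}^is_l\,\rho^{(i-l)/2}\Big)^2\le C\sum_{l\ge j}s_l^2\le C(m-j).$$
By (3.1), $h(m-j)\le\log(nRV/\theta)+3h$. So the constraint holds once $D$ is large enough.

(ii) We use the constrained risk argument of Brown and Low (1996). Let $f\in\mathcal F$, let $V$ satisfy the constraint in (3.7), and put $\ell=\log_+(nRV/\theta)$. Take $t^2=1/(2KD)$. The densities $f_0=f[g_{V,0}]$ and $f_1=f[g_{V,t}]$ belong to $\mathcal F$. Their values $\theta_0,\theta_1$ at the origin differ by $t|\theta-g(V)|$.

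Flattening does not increase $b(v)$ for any $v$, and $\theta_0,\theta_1\le K\theta$. Also the window of volume $V$ is unbiased for $f_0$. Thus
$$R_n(f_1)\le KR,\qquad R_n(f_0)\le K\{R\wedge\theta/(nV)\}=KRe^{-\ell}.$$

The profile of $f_0$ is at least $\theta/K$, and its constant value on the outer shell is at least $1/2\ge\theta/K$. It follows that
$$n\int\frac{(f_1-f_0)^2}{f_0}\le\frac{2Knt^2}\theta\int_0^V\{g-g(V)\}^2\le1+\ell .$$
So the likelihood ratio of the sample has second moment at most $e^{1+\ell}$ under $f_0$.

If $\tilde\theta$ has price $P$ on $\mathcal F$, the Cauchy–Schwarz inequality gives
$$E_1|\tilde\theta-\theta_0|\le(eKPR)^{1/2},\qquad E_1|\tilde\theta-\theta_1|\le(KPR)^{1/2}.$$
Adding these, we obtain $\{\theta-g(V)\}^2/R\le18K^2DP$. ∎

REMARK. Fix $f\in\mathcal M_K$ with $|g(v)-\theta|\asymp v^\alpha$ as $v\to0$, where $\alpha>0$. The setting of Krieger and Pickands has $\alpha=2/k$. With $x=nRV/\theta$, the constraint in (3.7) forces $x^{2\alpha+1}=O(1+\log_+x)$. Hence $Q_n(f)$ stays bounded, and $\hat\theta$ pays no logarithm at such a density in any dimension.

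**4. Restrictions on the Hessian.** By Lemma A.1, the profile of a $\Gamma$-concave density is nonincreasing. It is also a concave function of $v^{-\beta}$ for every positive $\beta\ge(p-2)/k$. The critical value is $\beta=1/2$.

LEMMA 4.1. *Suppose that $g\le K\theta$, and that one of $g$ and $-g$ is nonincreasing in $v$ and concave in $v^{-1/2}$. Then $E(\hat\theta-\theta)^2\le CR$.*

PROOF. We may assume that $R\le\eta\theta^2/4$. Chord slopes of a concave function decrease, so $v^{1/2}|g(\rho v)-g(v)|$ is nondecreasing in $v$. Since
$$d_j=\int_0^1|g(\rho v_jx)-g(v_jx)|\,dx,$$
it follows that $s_0\ge s_1\ge\cdots$.

If $j<m$ is quiet, then $s_j\le C$. Hence $s_i\le C$ for all $i\ge j$. By (3.2) and (3.3), $b_j\le CR^{1/2}$. Now apply Lemma 3.4. ∎

LEMMA 4.2. *Let $\beta>1/2$, and put $\kappa=2-1/\beta$ and $\omega=(1+\eta)(1+2\eta)\rho^{-9}$. If $g$ is nonincreasing in $v$ and concave in $v^{-\beta}$, then*
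$$\|\hat\theta-\theta\|_2\le\big[\{\omega\kappa\log_+(n\theta)\}^{1/2}+C\big]R^{1/2}, \tag{4.1}$$
*where $C$ depends only on $\eta$ and $\beta$.*

PROOF. We may assume that $R\le\eta\theta^2/4$. For a positive integer $l$ put $\Lambda=\rho^{-l}$ and
$$\chi(x)=(1\wedge x^{-\beta})-\Lambda^{-\beta},\qquad0<x\le\Lambda .$$
Since $\int_0^\infty(1\wedge x^{-\beta})^2dx=2/\kappa$, we can fix $l=l(\eta,\beta)$ so that $\int_0^\Lambda\chi^2\ge2\rho/\kappa$.

Let $j$ be quiet with $b_j=A$. If $m-j\le l$, then (3.2), (3.3) and (3.6) give $A\le CR^{1/2}$. Suppose then that $m-j>l$, and put $u=v_{m+1}$, so that $\Lambda u\le v_{j+1}$. Apply (3.8) at the indices $m$ and $j$, and use $s_j\le C$. This gives
$$g(u)\ge\theta-CR^{1/2},\qquad g(\Lambda u)\ge\bar g_j-CR^{1/2}.$$
Since $\theta-\bar g_j=A$, monotonicity and concavity now imply
$$g(xu)-\bar g_j\ge A\chi(x)-CR^{1/2},\qquad0<x\le\Lambda. \tag{4.2}$$

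Define $\phi=\chi(v_i/u)$ on $(v_{i+1},v_i]$ when $v_i\le\Lambda u$, and $\phi=0$ beyond $\Lambda u$. Then $\phi(v)\le\chi(v/u)$ for $v\le\Lambda u$, and $\phi(v)\ge\chi\{v/(\rho u)\}$ for $v\le\rho\Lambda u$. Hence
$$\|\phi\|^2\ge\frac{2\rho^2u}\kappa\ge\frac{2\rho^5\theta}{\kappa nR},\qquad\int\phi\le(\Lambda u)^{1/2}\|\phi\|. \tag{4.3}$$
From (4.2), (4.3) and $nRu\le\theta$ we obtain
$$(n/\theta)^{1/2}\langle g-\bar g_j,\phi\rangle\ge\|\phi\|\,\big\{(n/\theta)^{1/2}A\|\phi\|-C\big\}. \tag{4.4}$$

On $(0,v_j]$, the function $\phi$ is a linear combination of a constant and $e_j,\dots,e_m$. By (3.5), the left side of (4.4) therefore equals $\sum_{i=j}^ms_i\langle\phi,e_i\rangle$. Moreover $|\langle\phi,e_i\rangle|\le(\rho\eta v_i)^{-1/2}\int\phi$, so that
$$\sum_{i\le m}|\langle\phi,e_i\rangle|\le C\|\phi\|.$$
Using $s_i\le t_i+L$, $s_m\le C$ and (3.6), we find that the left side of (4.4) is at most $\|\phi\|\{(D_0hm)^{1/2}+C\}$.

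Here $D_0=2(1+\eta)(1+2\eta)\rho^{-4}$. Also $hm\le\log\{nR/(\rho^2\theta)\}\le\log(n\theta)$. Combining these facts with (4.3) and (4.4) shows that $A$ is at most the right side of (4.1). Lemma 3.4 completes the proof. ∎

LEMMA 4.3. *Let $p>2+k/2$, $\kappa=2-k/(p-2)$ and $K>1$. Let $\mathcal F$ be the class of all $\Gamma$-concave members of $\mathcal M_K$, or that of all $\Gamma$-convex members. Then*
$$\liminf_{n\to\infty}P_n(\mathcal F)/\log n\ge\kappa .$$

PROOF. Put $\beta=(p-2)/k\in(1/2,1)$. Fix $0<\delta<1$ and define $u,a>0$ by
$$u=n^{-1+\delta/2},\qquad a^2=\frac{(1-\delta)\kappa\log n}{4nu}.$$
Consider the densities
$$f_0=f[1/4],\qquad f_1=f\big[1/4+a\{1\wedge(v/u)^{-\beta}\}\big]. \tag{4.5}$$
They are $\Gamma$-concave by Lemma A.1. For large $n$ they lie in $\mathcal M_K$, since $a\to0$. Windows of volumes $1$ and $u$ show that
$$R_n(f_0)\le\frac1{4n},\qquad R_n(f_1)\le\frac{1+o(1)}{4nu}.$$

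The function $y=f_1/f_0-1$ tends to zero uniformly and has mean zero under $f_0$. The mass moved from the outer shell is $O(au^\beta)$, whose square is $o(a^2u)$. Hence
$$nE_0y^2\sim4na^2u\,(2/\kappa)=2(1-\delta)\log n.$$
Under $f_1$, the log likelihood ratio of the sample therefore has mean $\{1-\delta+o(1)\}\log n$ and variance $O(\log n)$. By Chebyshev's inequality, uniformly over events $H$,
$$P_1(H)\le n^{1-3\delta/4}P_0(H)+o(1). \tag{4.6}$$

Since $\kappa<2$, we need only consider estimators whose price at $f_0$ is at most $2\log n$. For these, Markov's inequality gives $P_0(\tilde\theta>1/4+\delta a)=O(u)$. By (4.6) the same event has probability tending to zero under $f_1$. The price at $f_1$ is then at least
$$\{1-o(1)\}(1-\delta)^2a^2\cdot4nu=\{1-o(1)\}(1-\delta)^3\kappa\log n.$$
Let $\delta\to0$. For the $\Gamma$-convex class, replace $a$ by $-a$ in (4.5) and use the event $\tilde\theta<1/4-\delta a$. ∎

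THEOREM 4.4. *Let $\Gamma$ be a cone as in Section 2, with Riesz characteristic $p$.*

(i) *Suppose that $p\le2+k/2$. For every $n$ and every $\Gamma$-concave density with $0<\theta<\infty$,*
$$E(\hat\theta-\theta)^2\le CR_n(f),$$
*where $C$ depends only on $\eta$. The same holds for $\Gamma$-convex densities with $\theta>0$ and $g\le K\theta$, with $C$ depending only on $\eta$ and $K$.*

(ii) *Suppose that $p>2+k/2$. Let $\mathcal F_\Gamma$ be the class of $\Gamma$-concave densities with $\theta>0$ and $f\le1$ on $B$. Then, as $n\to\infty$,*
$$P_n(\mathcal F_\Gamma)\sim\Big(2-\frac k{p-2}\Big)\log n.$$
*The estimator $\hat\theta$, which does not use $\Gamma$, asymptotically attains this price within the factor $\omega$ of Lemma 4.2. This factor tends to $1$ as $\eta\to0$.*

PROOF. Part (i) follows from Lemma A.1 with $\beta=1/2$ and Lemma 4.1.

For (ii), Lemmas A.1 and 4.2 with $\beta=(p-2)/k$ give $\limsup P_n(\hat\theta,\mathcal F_\Gamma)/\log n\le\omega\kappa$, and $\eta$ is arbitrary. The densities (4.5) belong to $\mathcal F_\Gamma$ for large $n$, so the proof of Lemma 4.3 gives the matching lower bound. ∎

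TABLE 4.1
*Asymptotic price for superharmonic densities bounded by one on $B$*

| Dimension | Price |
|---|---|
| 1, 2, 3, 4 | bounded |
| 5 | $(1/3)\log n$ |
| 6 | $(1/2)\log n$ |
| 10 | $(3/4)\log n$ |
| $k\ge5$ | $\{(k-4)/(k-2)\}\log n$ |

REMARK. Suppose that $2<p\le2+k/2$, as for superharmonic densities in dimensions three and four. Take $a=1/4$ in (4.5), with $\beta=(p-2)/k$, and let $u\to0$. Then $f_1\to f_0$ in total variation, while their values at the origin differ by $1/4$. So no estimator is uniformly consistent. Moreover, no interval with uniform coverage above $1/2$ can have length tending to zero in probability at $f_0$. Yet by Theorem 4.4(i), $\hat\theta$ is uniformly within a constant factor of the ideal kernel.

## APPENDIX

LEMMA A.1. *Let $\Gamma$ have Riesz characteristic $p$.*

(i) *If $f$ is integrable and $\Gamma$-concave, then its spherical mean is $\Gamma$-concave. Its profile is nonincreasing, and is concave in $v^{-\beta}$ for every positive $\beta\ge(p-2)/k$.*

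(ii) *If in addition $\Psi$ is concave, nondecreasing and Lipschitz, then $\Psi(f)$ is $\Gamma$-concave.*

(iii) *If $p>2$ and $r_0>0$, then $1\wedge(|x|/r_0)^{2-p}$ is $\Gamma$-concave.*

These are standard facts of potential theory; see Harvey and Lawson (2018). We include a proof for completeness.

PROOF. The defining condition is preserved by local $L^1$ limits and, on smaller balls, by mollification. So in (i) and (ii) we may suppose that $f$ and $\Psi$ are smooth.

(i) Every member of $\Gamma$ has nonnegative trace. Otherwise averaging over orthogonal conjugations would give $-I\in\Gamma$, and $\Gamma$ would be the whole space.

By invariance and convexity, the spherical mean $U(r)$ is $\Gamma$-concave. That is, with $e=x/|x|$,
$$-U''ee^\top-(U'/r)(I-ee^\top)\in\Gamma .$$
Taking the trace shows that $r^{k-1}U'$ is nonincreasing, so $U'\le0$.

Where $U'<0$, division by $-U'/r$ gives $I-(1-rU''/U')ee^\top\in\Gamma$. Thus $1-rU''/U'\le p$. Where $U'=0$, the trace gives $U''\le0$. In both cases $(r^{p-1}U')'\le0$. Hence $-r^{1+k\beta}U'$ is nonnegative and nondecreasing. This says that $U$ is concave in $r^{-k\beta}$.

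(ii) We have $-\nabla^2\Psi(f)=-\Psi'(f)\nabla^2f-\Psi''(f)\nabla f\nabla f^\top\in\Gamma$.

(iii) Away from the origin,
$$-\nabla^2|x|^{2-p}=(p-2)|x|^{-p}(I-p\,ee^\top)\in\Gamma.$$
Apply the calculation in (ii) to smooth, concave, nondecreasing approximations of $y\mapsto1\wedge y$ that are constant for large $y$. ∎

REMARK. For nonincreasing $g$, flattening is composition with $\Psi(y)=y\wedge g(V)+t\{y-g(V)\}_+$. By (i) and (ii), the $\Gamma$-concave members of $\mathcal M_K$ form a stable class. A change of sign gives the same for the $\Gamma$-convex members.

LEMMA A.2. *Let $g$ be nonincreasing. Let $R'$ be $\theta^2/n$ plus the infimum of the exact mean squared errors of the kernels in (2.1). Then $R\wedge\theta^2\le16R'$.*

PROOF. Write a kernel as a function $w$ of volume, with $\int w=1$. Since $\int wg\le\theta$, its mean squared error plus $\theta^2/n$ is at least
$$\Big\{\int w(\theta-g)\Big\}^2+\frac1n\int w^2g. \tag{A.1}$$
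Suppose that $R'<\theta^2/16$, and take $R'<r<\theta^2/16$. Choose $w$ for which (A.1) is at most $r$.

Let $v$ be the length of the interval on which $\theta-g\le2r^{1/2}$. By the first term of (A.1), $w$ has mass at least $1/2$ on $(0,v)$. There $g\ge\theta/2$, so the second term gives $r\ge\theta/(8nv)$. Therefore $R\le b(v)^2+\theta/(nv)\le12r$. Let $r\downarrow R'$. ∎
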